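# The Exact Information Cost of Fairness Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that looks fair on its training set can be unfair on new data. Laakom, Chen, Schmidhuber and Bu (2025) bounded this gap by the mutual information (MI) and conditional mutual information (CMI) of the learning algorithm. We determine how large the gap can be. For demographic parity with group probabilities $p_0,p_1$ and $\iota$ nats of MI per sample, the worst case equals an explicit function $\Psi(\iota)$ up to $4/\sqrt{np_0p_1}$, for every sample size $n$ and every $\iota$. For balanced groups, $\Psi(\iota)=\sqrt{1-e^{-2\iota}}$. The upper bound needs only single-sample information. With full-sample information we remove the additive term and improve the earlier bound by the asymptotically optimal factor $\sqrt{p_0p_1}$. We also determine the worst case under a CMI budget, for equalized odds, and for many groups and classes. Finally, we show that the earlier subset and loss-based bounds fail as stated, and we give valid replacements.

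## 1. Introduction

Fairness-aware learning controls a disparity measured on the training set, but the disparity that matters is the one seen after deployment. Laakom et al. (2025) named the difference *fairness overfitting* and observed it in neural networks. Their main theorem states, for demographic parity (DP) and $2\le m\le n$, that

$$
\overline{\rm gen}\le\binom nm^{-1}\sum_{|u|=m}\sqrt{\frac m2\,\mathbb E\Big[\Big(\frac1{n_0^u+2}+\frac1{n_1^u+2}\Big)^2\Big]I(W;V_u)}. \tag{1}
$$

Here $W$ is the learned model, $V_u$ holds the features and sensitive attributes of the samples indexed by $u$, and $n_t^u$ counts those in group $t$.

**How much fairness overfitting can a given amount of information cause?** An upper bound alone cannot say. For balanced groups, large $n$ and $1/8$ nat per sample, (1) with $m=n$ gives the trivial value $1$. We show that the true worst case is about $0.47$. The table compares leading terms.

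| Budget | Laakom et al. (2025) | True worst case |
|---|---|---|
| $I(W;V)=n\iota$ | $\sqrt{\iota/2}\,/(p_0p_1)$ | $\Psi(\iota)\le\sqrt{\iota/(2p_0p_1)}$ |
| $I(W;V_u)=m\iota$, $m<n$ | fails (Proposition 1) | $\Psi(\iota)$, including $m=1$ |
| CMI $=n\iota$ | $\sqrt{2\iota}\,/(p_0p_1)$ | $\Gamma(\iota)\le\sqrt{\iota/(p_0p_1)}$ |

Rates governed by the square root of the smallest group size are known from uniform convergence (Woodworth et al., 2017; Agarwal et al., 2018) and PAC-Bayes analysis (Oneto et al., 2020; Bastian et al., 2026). The PAC-Bayes bounds charge the whole information budget to each group separately. Zamani et al. (2026) transfer empirical parity to the population through full-sample MI. Futami and Fujisawa (2026) give CMI bounds for general batch-level objectives. To our knowledge, no earlier work identifies the worst case for a fairness loss or controls that loss by single-sample MI. Appendix A says more about related work and the origin of our tools.

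Our contributions are:

- The worst-case fairness generalization error for every MI or CMI budget and every subset size, with matching non-asymptotic upper and lower bounds (Theorems 1 and 3).
- An information-theoretic Efron–Stein inequality. It gives bounds without an additive term that improve the earlier full-sample MI and CMI bounds (Theorems 2 and 4).
- Counterexamples showing that subset bounds need an additive term, and that ours has the right order in $n$ when $m=o(n)$ (Proposition 1).
- Extensions to equalized odds and to non-binary sensitive attributes, the latter left open by Laakom et al. (Theorems 5 and 6).

**Notations.** Logarithms are natural and all spaces are standard Borel. $D$ is relative entropy and ${\rm kl}$ is its Bernoulli version. $I_z$ is mutual information conditioned on a realization $z$. The Jensen–Shannon divergence is ${\rm JS}(P,Q)=\min_\Pi\frac12[D(P\|\Pi)+D(Q\|\Pi)]$, with the minimum at $\Pi=(P+Q)/2$.

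## 2. Fairness Generalization Error

### 2.1 Problem Formulation

The training set $S$ consists of $n$ i.i.d. samples $Z_i=(X_i,T_i,Y_i)$ of features, sensitive attribute and label. An algorithm $P_{W|S}$ returns a model with predictions $f(W,x)\in[0,1]$.

Each sample lies in one of $K$ *cells*, with probabilities $p_c>0$. For DP the cell is $C_i=T_i\in\{0,1\}$. Write $V_i=(X_i,C_i)$, and let $V,X,C$ denote the full vectors. With $n_c$ the number of samples in cell $c$, put

$$
M_c(w,S)=\frac1{n_c+2}\sum_{i:\,C_i=c}f(w,X_i),\qquad \varepsilon^2=\sum_c\frac1{np_c}.
$$

The fairness-empirical risk is $\ell(w,S)=\Phi(M(w,S))$, where $\Phi:[0,1]^K\to[0,L]$ is convex and 1-Lipschitz in each coordinate. For DP,

$$\Phi(M)=|M_0-M_1|,\qquad L=1,\qquad \varepsilon=(np_0p_1)^{-1/2}.$$

**Definition 1** (Laakom et al., 2025). With $S'$ a fresh copy of $S$, the fairness generalization error is $\overline{\rm gen}=\mathbb E[\ell(W,S')-\ell(W,S)]$.

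In the supersample setting of Steinke and Zakynthinou (2020), $\tilde Z$ consists of $n$ i.i.d. pairs $\tilde Z_i=(Z_i^0,Z_i^1)$ of independent samples. Independent fair bits $R_i$ send $Z_i^{R_i}$ to $S$ and the other point to $S'$.

**Definition 2.** Fix $n$ and $p$. For $1\le m\le n$, let $G_m(\iota)$ be the supremum of $\overline{\rm gen}$ over all data distributions with cell probabilities $p$, all predictors and all algorithms such that $I(W;V_u)\le m\iota$ whenever $|u|=m$. Define $G_m^{\rm CMI}(\iota)$ likewise, with the constraint $I(W;R_u|\tilde Z)\le m\iota$.

### 2.2 Key Challenges

- **Random denominators.** A group can be nearly empty, so the worst-case sensitivity of $\ell$ to one sample is a constant. The proof of (1) bounds the variance instead and then invokes Hoeffding's lemma. A variance bound does not imply the required exponential moment bound.
- **Nonlinearity.** The loss on $S$ is not the average of the losses on its subsets. Moreover, single-sample information cannot control an expected absolute deviation (Harutyunyan et al., 2022).
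- **A shared budget.** A sharp bound must find the most harmful way to divide the information between the groups.

## 3. General Methodology

Our first lemma shows that a mean-square sensitivity suffices for an MI bound, provided it is uniform in the model.

**Lemma 1.** Let $V_1,\dots,V_n$ be independent, let $W$ be jointly distributed with $V$, and let $V'$ be a copy of $V$ independent of $(W,V)$. Suppose that bounded functions $g,g_i$ satisfy $|g(w,v)-g_i(w,v_{-i})|\le b_i(v)$ for all $w,v,i$. Then

$$
|\mathbb Eg(W,V)-\mathbb Eg(W,V')|\le\sqrt{2\,I(W;V)\sum_i\mathbb E\,b_i(V)^2}.
$$

Next we define the function that describes the worst case. For $a,b>0$ and $\alpha=a/(a+b)$, let

$$
\chi_{a,b}(x,y)=-(a+b)\log\big(x^\alpha y^{1-\alpha}+(1-x)^\alpha(1-y)^{1-\alpha}\big),
$$

$$
\Psi_{a,b}(\iota)=\max\{x-y:\ x,y\in[0,1],\ \chi_{a,b}(x,y)\le\iota\}.
$$

Thus $\Psi_{a,b}$ inverts a Chernoff exponent between two Bernoulli laws.

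**Lemma 2.**

(a) $\Psi_{a,b}(\iota)$ is the maximum of $|\mu_0-\mu_1|-|\nu_0-\nu_1|$ subject to $a\,{\rm kl}(\nu_0\|\mu_0)+b\,{\rm kl}(\nu_1\|\mu_1)\le\iota$. Some maximizer has $\nu_0=\nu_1$.

(b) $\Psi_{a,b}$ is concave and nondecreasing in $\iota$. It is symmetric and nonincreasing in $(a,b)$.

(c) $\Psi_{a,b}(\iota)\le\sqrt{\frac\iota2(\frac1a+\frac1b)}$, and the ratio of the two sides tends to $1$ as $\iota\to0$.

(d) $\Psi_{1/2,1/2}(\iota)=\sqrt{1-e^{-2\iota}}$.

The last two lemmas reduce the learning problem to a finite-dimensional one. For $\mu\in[0,1]^K$, let $P_\mu$ be the law of a cell $c\sim p$ together with a ${\rm Bern}(\mu_c)$ bit. Think of $\mu$ as the mean predictions on test data and $\nu$ as those on training data. Define two costs:

$$
{\rm kl}_p(\nu,\mu)=\sum_cp_c\,{\rm kl}(\nu_c\|\mu_c),\qquad J_p(\nu,\mu)={\rm JS}(P_\nu\otimes P_\mu,\ P_\mu\otimes P_\nu).
$$

**Lemma 3** (Reduction). Let $({\rm cost},\bar\iota)$ be either

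$$\Big({\rm kl}_p,\ \frac1n\sum_iI(W;X_i|C_i)\Big)\quad\text{or}\quad\Big(J_p,\ \frac1n\sum_iI(W;R_i|\tilde Z_i)\Big).$$

Let $\Theta:[0,\infty]\to[0,L]$ be concave and nondecreasing, with $\Phi(\mu)-\Phi(\nu)\le\Theta({\rm cost}(\nu,\mu))$ for all $\mu,\nu$. Then

$$
\overline{\rm gen}\le\Theta(\bar\iota)+\Big[\big(1+\tfrac L2\big)\sqrt{K-1}+\tfrac12\sqrt K\Big]\varepsilon+4\varepsilon^2.
$$

**Lemma 4** (Realization). Fix $n$, a vector $\mu\in(0,1)^K$, and a conditional law of $B\in\{0,1\}^n$ given $C$. There is a sequence of learning problems with cell probabilities $p$ and binary predictions along which:

(a) the training cells and predictions converge in law to $(C,B)$, and the test cells and predictions converge in law to $P_\mu^{\otimes n}$;

(b) $\limsup I(W;V_u)\le D(P_{C_u,B_u}\|P_\mu^{\otimes|u|})$ for every $u$;

(c) if $(C,B)\sim P_\nu^{\otimes n}$, then $I(W;R_u|\tilde Z)\to|u|\,J_p(\nu,\mu)$ for every $u$.

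The four lemmas are proved in Appendix B.

## 4. Demographic Parity

In this section $\Psi=\Psi_{p_0,p_1}$. The proofs are in Appendix C.

### 4.1 Mutual Information-based Bounds

**Theorem 1** (Worst case under MI).

(a) Every algorithm satisfies
$$
\overline{\rm gen}\le\Psi\Big(\frac1n\sum_{i=1}^nI(W;X_i|T_i)\Big)+\frac4{\sqrt{np_0p_1}}.
$$

(b) For all $1\le m\le n$ and all $\iota\ge0$,
$$
\big|G_m(\iota)-\Psi(\iota)\big|\le\frac4{\sqrt{np_0p_1}}.
$$

(c) Every algorithm also satisfies $\overline{\rm gen}\le\frac1n\sum_i\sqrt{I(W;V_i)/(2p_0p_1)}+4\varepsilon$.

**Remark 1.** Single samples suffice although the loss depends on whole groups. The reason is that overfitting is one-sided: by convexity, fluctuations of the training means given $W$ can only raise the expected training disparity. By (b), larger subsets do not improve the leading term.

**Remark 2.** We have $\Psi(\iota)<1$ for every finite $\iota$, so the leading term is never vacuous. Part (c) keeps the average outside the square root, as (1) does.

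With full-sample information the additive term disappears.

**Theorem 2** (Full-sample MI bound). Let $\kappa=\sum_c(n_c+4)/(n_c+2)^2$. Every algorithm satisfies

$$
\begin{aligned}
|\overline{\rm gen}|&\le\sqrt{\tfrac12\,\mathbb E\Big[\sum_c\tfrac{n_c}{(n_c+2)^2}\Big]I(W;X|C)}+\sqrt{2\,\mathbb E\Big[\sum_c\tfrac1{(n_c+2)^2}\Big]I(W;C)}\\
&\le\sqrt{\tfrac12\,\mathbb E[\kappa]\,I(W;V)}\ \le\ \sqrt{\tfrac12\,\varepsilon^2(1+\varepsilon^2)\,I(W;V)}.
\end{aligned}\tag{2}
$$

The expression containing $\kappa$ is at most $\sqrt{1/4+2/n}$ times the right side of (1) at $m=n$. Moreover, for fixed $p$,

$$
\lim_{n\to\infty}\ \sup_{\iota>0}\ \Big|\frac{G_n(\iota)}{\Psi(\iota)}-1\Big|=0. \tag{3}
$$

**Remark 3.** The coefficient in (1) at $m=n$ is thus strictly reduced for every $n\ge3$ and every distribution. The ratio tends to $\sqrt{p_0p_1}$, and by (3) no smaller ratio is possible. The gain is a factor of $2$ for balanced groups and about $4.6$ for a 5% minority. The first line of (2) also shows that information about the sensitive attributes themselves has a coefficient of order only $1/n$.

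### 4.2 Conditional Mutual Information-based Bounds

Let $\Gamma(\iota)$ be the supremum of $\mathbb E[\Phi(\mu)-\Phi(\nu)]$ over finitely supported random pairs $(\mu,\nu)$ with $\mathbb EJ_p(\nu,\mu)\le\iota$. This function is concave, nondecreasing and independent of $n$. For DP it is the concave envelope of an optimization in four variables.

**Theorem 3** (Worst case under CMI). Every algorithm satisfies

$$
\overline{\rm gen}\le\Gamma\Big(\frac1n\sum_iI(W;R_i|\tilde Z_i)\Big)+4\varepsilon,
$$

and $|G^{\rm CMI}_m(\iota)-\Gamma(\iota)|\le4\varepsilon$ for all $m$ and $\iota$. Furthermore, $\Gamma(\iota)\le\sqrt{\iota/(p_0p_1)}$, and the ratio of these two quantities tends to $1$ as $\iota\to0$.

We now give two bounds that use predictions instead of weights. Let $F$ be the table of predictions on $\tilde Z$. Put $\gamma_t=\frac1{n_t+2}+\frac1{n'_t+2}$, where $n_t'$ counts group $t$ in $S'$. Set $\beta_i=\gamma_t$ if both points of $\tilde Z_i$ lie in group $t$, and $\beta_i=\gamma_0+\gamma_1$ otherwise. Let $\sigma\in\{\pm1\}$ be the sign of $M_0-M_1$ on $S'$, and define

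$$
\varphi(w,x,t)=\frac{(-1)^t}{p_t}\Big(f(w,x)-\frac12\Big),\qquad\Delta_i=\sigma\big(\varphi(W,V_i^1)-\varphi(W,V_i^0)\big).
$$

**Theorem 4** (Prediction-based bounds). Every algorithm satisfies

$$
|\overline{\rm gen}|\le\mathbb E_{\tilde Z}\sqrt{\tfrac12\,\mathbb E_R\Big[\sum_i\beta_i^2\Big]I_{\tilde Z}(F;R)}, \tag{4}
$$

$$
\overline{\rm gen}\le\frac1n\sum_i\sqrt{\Big(4+\frac1{p_0p_1}\Big)I(\Delta_i;R_i)}+4\varepsilon. \tag{5}
$$

**Remark 4.** Theorems 2 and 3 of Laakom et al. at $m=n$ use $\gamma_0+\gamma_1$ for every pair, so (4) implies both. Each term of (5) involves one scalar and one bit. It therefore keeps the ease of estimation of their loss-difference bound, which Section 6 shows to be invalid.

## 5. Equalized Odds

### 5.1 Problem Formulation for EO

For equalized odds (EO; Hardt et al., 2016), the cell is $C_i=(T_i,Y_i)\in\{0,1\}^2$ and $\Phi(M)=\sum_y|M_{0y}-M_{1y}|$. Thus $K=4$, $L=2$ and $V=S$. Define $\Gamma$ with this $\Phi$, and let

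$$
\Psi^{\rm EO}(\iota)=\max_{\iota_0+\iota_1=\iota}\ \sum_y\Psi_{p_{0y},p_{1y}}(\iota_y)\ \le\ \sqrt{\frac\iota2\sum_{t,y}\frac1{p_{ty}}}.
$$

The inequality follows from Lemma 2(c) and Cauchy–Schwarz.

### 5.2 Generalization Error Bounds for EO

**Theorem 5.** For EO, every algorithm satisfies (2) and

$$\overline{\rm gen}\le\Psi^{\rm EO}\Big(\frac1n\sum_iI(W;X_i|T_i,Y_i)\Big)+6\varepsilon.$$

For all $m$ and $\iota$, we have $|G_m(\iota)-\Psi^{\rm EO}(\iota)|\le6\varepsilon$ and $|G_m^{\rm CMI}(\iota)-\Gamma(\iota)|\le6\varepsilon$.

The proof is in Appendix C. Since $\kappa\le(n+16)/\min_c(n_c+2)^2$, the bound containing $\kappa$ is at most $\sqrt{1/4+4/n}$ times that of Theorem 6 of Laakom et al. at $m=n$.

## 6. Tightness and Counterexamples

The additive term in Theorem 1 cannot be dropped.

**Proposition 1.** Consider DP.

(a) For every $m<n$, there is a problem with $I(W;V_u)=0$ for all $|u|=m$ and $\overline{\rm gen}>0$. Hence (1) fails for every $m<n$.

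(b) Fix $p$ and let $m=o(n)$. There are problems with $\max_{|u|=m}I(W;V_u)=O(m^2/n^2)$ and $\overline{\rm gen}\ge(1-o(1))\,\varepsilon/\sqrt{2\pi}$.

(c) The e-CMI and loss-difference bounds of Laakom et al. (their Theorems 4 and 5) fail at $m=n$ for large $n$, under either sign convention for the gap.

The proof is in Appendix D. In (b), the leading term of Theorem 1 is $o(\varepsilon)$, so the additive term accounts for essentially all of the gap.

## 7. Multiclass Extension

Now let $T$ take $K\ge2$ values, and let $p_{(1)}\le p_{(2)}$ be the two smallest group probabilities. Let $f(w,x)$ be a distribution on a finite set of classes. The population disparity $\ell_P^{\rm TV}(w)$ is the largest total variation distance between the mean predictions of two groups. Its empirical version $\ell_E^{\rm TV}(w,S)$ uses sample means, with any fixed distribution for an empty group.

**Theorem 6.** Let $\lambda=\log(2K)/(np_{(1)})$. Every algorithm satisfies

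$$
\mathbb E\big[\ell_P^{\rm TV}(W)-\ell_E^{\rm TV}(W,S)\big]\le\Psi_{p_{(1)},p_{(2)}}\Big(\frac1n\sum_iI(W;X_i|T_i)\Big)+3\sqrt{2\lambda}+\lambda.
$$

For fixed $p$ and $\iota$, the supremum of the left side subject to $I(W;V)\le n\iota$ tends to $\Psi_{p_{(1)},p_{(2)}}(\iota)$ as $n\to\infty$.

The proof is in Appendix D. The leading term depends only on the two rarest groups, and the number of classes does not appear.

## 8. Conclusion & Future Work

Under an MI or CMI budget, the worst-case fairness generalization error is determined up to $O(n^{-1/2})$ by a finite-dimensional problem. For MI, its solution is an inverse Chernoff exponent.

Our results hold in expectation. The lower bounds use large feature spaces and place no constraint on accuracy, so particular algorithms may overfit much less. We leave open the best constant in the additive term, a closed form for $\Gamma$, and continuous sensitive attributes.

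## A. Extra Related Work

**Information-theoretic bounds.** The information measures we use come from Xu and Raginsky (2017), Bu et al. (2020), Steinke and Zakynthinou (2020), Harutyunyan et al. (2021) and Zhou et al. (2022). For pointwise losses, Masiha et al. (2021) cast the sharpest bound under an MI budget as a rate-distortion problem, and Definition 2 follows that viewpoint. Binary KL and Jensen–Shannon comparisons for pointwise losses appear in Hellström and Durisi (2022) and Lu et al. (2026). The last step in the proof of (5) is the loss-difference argument of Wang and Mao (2023, 2024).

**Nonlinear losses.** Bringing Efron–Stein quantities to fairness is the idea of Laakom et al. (2025). Kuzborskij and Szepesvári (2019) give PAC-Bayesian Efron–Stein inequalities, and Steinke and Zakynthinou (2020) treat nonlinear losses through coordinate sensitivities. Futami and Fujisawa (2026) use a telescoping sum like the one in Lemma 1. Their stability constant is uniform over samples, and for DP it does not decay with $n$. The weighted Pinsker step in Lemma 1 is classical (Kemperman, 1969; Bolley and Villani, 2005). So is the variational formula for $\chi$ (see van Erven and Harremoës, 2014).

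**Fairness generalization.** Laakom et al. (2024) give single-sample bounds on the signed generalization error within one class or group. The bound of Oneto et al. (2020) has leading term $\sum_t\sqrt{{\rm KL}/(2n_t)}$. For balanced groups, its coefficient is $\sqrt2$ times the one in (2). Bastian et al. (2026) sharpen it by inverting ${\rm kl}$ in each group. These are high-probability statements, which our results do not replace. Zamani et al. (2026) use an absolute-deviation bound involving $I(W;V)+\log2$.

## B. Proofs of the Lemmas in Section 3

We start with elementary estimates. Since $n_c$ is binomial,

$$
\mathbb E\frac1{n_c+1}\le\frac1{np_c},\qquad\mathbb E\frac1{(n_c+1)(n_c+2)}\le\frac1{(np_c)^2}. \tag{6}
$$

Let $\xi_j\in[0,1]$ be i.i.d. with mean $\mu$, and put $M^{(k)}=(\xi_1+\dots+\xi_k)/(k+2)$. Its variance is at most $k/(4(k+2)^2)$ and its bias is at most $2/(k+2)$. Therefore

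$$
\mathbb E(M^{(k)}-\mu)^2\le\frac{k/4+4}{(k+2)^2}\le\frac1{k+1},\qquad\mathbb E|M^{(k)}-\mu|\le\frac1{2\sqrt{k+1}}+\frac2{k+1}. \tag{7}
$$

By (6), (7) and Cauchy–Schwarz, i.i.d. cell-prediction pairs with cell means $\mu_c$ satisfy

$$
\sum_c\mathbb E|M_c-\mu_c|\le\tfrac12\sqrt K\,\varepsilon+2\varepsilon^2. \tag{8}
$$

Let $d_c=|1-n_c/(np_c)|$. Let $\bar M_c$ be the ordinary sample mean of the predictions in cell $c$, or any value in $[0,1]$ if the cell is empty. Then $\mathbb Ed_c\le\sqrt{(1-p_c)/(np_c)}$ and $|\bar M_c-M_c|\le2/(n_c+2)$. Hence, for every algorithm,

$$
\sum_c\mathbb Ed_c\le\sqrt{K-1}\,\varepsilon,\qquad\sum_c\mathbb E|\bar M_c-M_c|\le2\varepsilon^2. \tag{9}
$$

### B.1 Proof of Lemma 1

For $x\ge0$ we have $x\log x-x+1\ge\frac{3(x-1)^2}{2(x+2)}$. Indeed, the difference and its derivative vanish at $1$, and its second derivative is $1/x-27/(x+2)^3\ge0$. Apply this to $x=dP/dQ$ and use Cauchy–Schwarz to get

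$$
(\mathbb E_Ph-\mathbb E_Qh)^2\le2D(P\|Q)\,\frac{\mathbb E_Ph^2+2\mathbb E_Qh^2}3. \tag{10}
$$

Let $P_i$ be the law of $(W,V_1,\dots,V_i,V'_{i+1},\dots,V'_n)$. By independence, $D(P_i\|P_{i-1})=I(W;V_i|V_{<i})$.

The laws $P_i$ and $P_{i-1}$ agree once data coordinate $i$ is deleted, so $g_i$ has the same mean under both. Under each, the data vector has law $P_V$. Thus (10) with $h=g-g_i$ gives

$$
|\mathbb E_{P_i}g-\mathbb E_{P_{i-1}}g|\le\sqrt{2I(W;V_i|V_{<i})\,\mathbb Eb_i(V)^2}.
$$

Sum over $i$, then apply Cauchy–Schwarz and the chain rule. ∎

### B.2 Proof of Lemma 2

We have

$$
\chi_{a,b}(x,y)=\min_s\,[a\,{\rm kl}(s\|x)+b\,{\rm kl}(s\|y)]. \tag{11}
$$

Indeed, when $\chi$ is finite the bracket equals $\chi+(a+b)\,{\rm kl}(s\|s^*)$, where $s^*=x^\alpha y^{1-\alpha}e^{\chi/(a+b)}$. Otherwise both sides are infinite.

(a) By (11), the maximum restricted to $\nu_0=\nu_1$ is $\Psi_{a,b}(\iota)$. It remains to show that the restriction loses nothing.

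Take any feasible point. Replacing every entry $x$ by $1-x$ if necessary, assume $\mu_0\ge\mu_1$. Clip both $\nu_t$ to $[\mu_1,\mu_0]$. This increases neither the cost nor $|\nu_0-\nu_1|$. If now $\nu_0\le\nu_1$, lower $\nu_1$ to $\nu_0$, which again increases neither.

If $\nu_0>\nu_1$, let $s$ be the median of $\nu_1,\frac12,\nu_0$. Translate each pair $(\nu_t,\mu_t)$ so that $\nu_t=s$. All entries stay in $[0,1]$, and the objective remains $(\mu_0-\nu_0)+(\nu_1-\mu_1)$. The formula

$$
{\rm kl}(x\|x+\delta)=\int_0^\delta\frac{r\,dr}{(x+r)(1-x-r)}
$$

shows that ${\rm kl}(x\|x+\delta)$ is nondecreasing in $x$ for $x\ge\frac12$. The first pair moves only if $\nu_0>s\ge\frac12$, so its cost does not increase. The second pair is symmetric.

(b) By (11), $\chi_{a,b}$ is jointly convex in $(x,y)$ and nondecreasing in $a$ and $b$. Also $\chi_{a,b}(x,y)=\chi_{b,a}(1-y,1-x)$. The claims follow.

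(c) Pinsker's inequality bounds the bracket in (11) below by

$$2a(x-s)^2+2b(s-y)^2\ge\frac{2(x-y)^2}{1/a+1/b}.$$

This is asymptotically an equality for $s=\frac12$, $x=\frac12+(1-\alpha)\delta$ and $y=\frac12-\alpha\delta$ as $\delta\to0$.

(d) Write $x=\sin^2\theta$ and $y=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$. The constraint becomes $\cos(\theta-\theta')\ge e^{-\iota}$, and $x-y=\sin(\theta-\theta')\sin(\theta+\theta')$. The maximum is attained with $\theta+\theta'=\pi/2$. ∎

### B.3 Proof of Lemma 3

For each $w$, let $\mu_c$ be the population mean of $f(w,\cdot)$ in cell $c$, and put

$$
q_c=\frac{\mathbb E[n_c|W=w]}n,\qquad\nu_c=\frac{\mathbb E[n_c\bar M_c|W=w]}{\mathbb E[n_c|W=w]},\qquad\rho=\min_c\frac{q_c}{p_c}\in[0,1].
$$

If $q_c=0$, set $\nu_c=\mu_c$.

**Step 1: the information pays for $(\nu,\mu)$.** With the convention $0\cdot\infty=0$, we claim that

$$
\mathbb E[\rho\cdot{\rm cost}(\nu,\mu)]\le\bar\iota. \tag{12}
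$$

For MI, let $q_{ic}=\mathbb P(C_i=c|W)$ and $\nu_{ic}=\mathbb E[f(W,X_i)|W,C_i=c]$. Data processing through a ${\rm Bern}(f(w,x))$ bit gives

$$I(W;X_i|C_i)\ge\mathbb E\sum_cq_{ic}\,{\rm kl}(\nu_{ic}\|\mu_c).$$

The averages over $i$ of $q_{ic}$ and $q_{ic}\nu_{ic}$ are $q_c$ and $q_c\nu_c$. Convexity gives $\bar\iota\ge\mathbb E\sum_cq_c\,{\rm kl}(\nu_c\|\mu_c)$, and $q_c\ge\rho p_c$ gives (12).

For CMI, $R_i$ is independent of $W$, and it is also independent of $\tilde Z_i$. Hence

$$
I(W;R_i|\tilde Z_i)=I(\tilde Z_i;R_i|W)=\mathbb E\,{\rm JS}(P_{Z_i|W}\otimes P_Z,\ P_Z\otimes P_{Z_i|W}).
$$

Average over $i$, using joint convexity of JS. Then map each point to its cell and a Bernoulli bit as above. This yields $\bar\iota\ge\mathbb E\,{\rm JS}(Q\otimes P_\mu,P_\mu\otimes Q)$, where $Q$ has cell probabilities $q$ and bit means $\nu$.

Let $\Pi$ attain this last JS, and let $\Pi_{cc'}$ be its law of the two bits given the cells. Write $b_x={\rm Bern}(x)$. By the chain rule, the JS is at least

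$$
\frac12\sum_{c,c'}\Big[q_cp_{c'}D(b_{\nu_c}\otimes b_{\mu_{c'}}\|\Pi_{cc'})+p_cq_{c'}D(b_{\mu_c}\otimes b_{\nu_{c'}}\|\Pi_{cc'})\Big].
$$

This is at least $\rho$ times the same sum with $q=p$. That sum is at least $J_p(\nu,\mu)$, because JS is a minimum. This proves (12).

**Step 2: $\nu$ is close to the training means.** By definition, $\mathbb E[n_c(\bar M_c-\nu_c)|W]=0$. Therefore

$$
\big|\mathbb E[\bar M_c|W]-\nu_c\big|=\Big|\mathbb E\Big[(\bar M_c-\nu_c)\Big(1-\frac{n_c}{np_c}\Big)\Big|W\Big]\Big|\le\mathbb E[d_c|W]. \tag{13}
$$

Also,

$$
\mathbb E(1-\rho)\le\mathbb E\max_c\Big(1-\frac{n_c}{np_c}\Big)_+\le\frac12\sum_c\mathbb Ed_c, \tag{14}
$$

where the last step uses that $1-n_c/(np_c)$ has mean zero.

**Step 3: conclusion.** Jensen's inequality gives $\mathbb E[\ell(W,S)|W]\ge\Phi(\mathbb E[M|W])$. Apply (9) and (13) to the training loss, and (8) to the test loss:

$$
\overline{\rm gen}\le\mathbb E[\Phi(\mu)-\Phi(\nu)]+\big(\sqrt{K-1}+\tfrac12\sqrt K\big)\varepsilon+4\varepsilon^2.
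$$

Concavity and $\Theta(0)\ge0$ give $\rho\,\Theta(x)\le\Theta(\rho x)$, so $\Theta(x)\le\Theta(\rho x)+L(1-\rho)$. By Jensen's inequality and (12),

$$
\mathbb E\,\Theta({\rm cost}(\nu,\mu))\le\Theta(\bar\iota)+L\,\mathbb E(1-\rho). \tag{15}
$$

Combine the last two displays with (14) and (9). ∎

### B.4 Proof of Lemma 4

Let $X_i=(C_i,U_i)$, where $U_i$ is uniform on $\{1,\dots,N\}$ and independent of $C_i$. We will let $N\to\infty$. A model is a table of bits $w=(w_{c,j})$, and $f(w,x)=w_x$. Let $Q$ be the law of a table with independent ${\rm Bern}(\mu_c)$ entries.

The algorithm draws a table from $Q$. If the $U_i$ are distinct, it also draws $B$ given $C$ and overwrites entry $X_i$ with $B_i$.

(a) The $2n$ indices $U$ in $S$ and $S'$ are distinct with probability tending to $1$, independently of the cells. On that event the laws are exactly as claimed.

(b) Let $r_u$ be the density of $P_{C_u,B_u}$ with respect to $P_\mu^{\otimes|u|}$, and let $r$ be the density for the full index set. The ratio $\Lambda=dP_{W|V}/dQ$ equals $r(C,(W_{X_i})_i)$ when the $U_i$ are distinct, and equals $1$ otherwise. It is bounded uniformly in $N$.

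Work under $Q\otimes P_V$, and let $\Lambda_u=\mathbb E[\Lambda|W,V_u]$. Then

$$
I(W;V_u)\le D(P_{W,V_u}\|Q\otimes P_{V_u})=\mathbb E[\Lambda_u\log\Lambda_u].
$$

Given $(W,V_u)$, the pairs $(C_j,W_{X_j})$ for $j\notin u$ are i.i.d. with law $P_{\bar W}$, where $\bar W$ is the vector of row means of the table. Now $\bar W\to\mu$ in probability, and collisions have vanishing probability. Hence $\Lambda_u-r_u(C_u,W_{X_u})\to0$ in probability. The law of $(C_u,W_{X_u})$ tends to $P_\mu^{\otimes|u|}$, so bounded convergence gives (b).

(c) Condition on a supersample with distinct indices. The $n$ pairs of entries at its points are independent, and pair $i$ depends on $R$ only through $R_i$. The rest of the table is independent of these pairs and of $R$. The information about $R_u$ is therefore a sum of $|u|$ terms. Each has mean $J_p(\nu,\mu)$ over the cells, because the cells are independent of $R_i$. The remaining supersamples have vanishing probability and information at most $n\log2$. ∎

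## C. Proofs of the Theorems in Sections 4 and 5

### C.1 Proof of Theorem 1(a, b) and the worst-case claims in Theorems 3 and 5

Put $A=4$ for DP and $A=6$ for EO. Let $\Theta$ be $\Psi$, $\Psi^{\rm EO}$ or $\Gamma$, as appropriate. The worst cases and $\Theta$ all lie in $[0,L]$, so we may assume $A\varepsilon\le L$. This means $\varepsilon\le\frac14$ for DP and $\varepsilon\le\frac13$ for EO.

**Upper bounds.** By Lemma 2, $\Psi$ and $\Psi^{\rm EO}$ are concave and equal to $\max\{\Phi(\mu)-\Phi(\nu):{\rm kl}_p(\nu,\mu)\le\iota\}$ for the respective $\Phi$. So they satisfy the hypothesis of Lemma 3, as does $\Gamma$ by definition. The additive term in that lemma is at most $2.21\varepsilon+4\varepsilon^2\le4\varepsilon$ for DP and $4.47\varepsilon+4\varepsilon^2\le6\varepsilon$ for EO.

By independence and the chain rule,

$$
\sum_{i\in u}I(W;X_i|C_i)\le\sum_{i\in u}I(W;V_i)\le I(W;V_u),\qquad\sum_{i\in u}I(W;R_i|\tilde Z_i)\le I(W;R_u|\tilde Z).
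$$

Averaging over $u$ shows that $\bar\iota\le\iota$ under the constraints of Definition 2.

**Lower bounds.** Since $\Theta(0)=0$, assume $\iota>0$.

For MI, take a maximizer $(\mu,\nu)$ and contract every entry toward $\frac12$ by a factor $1-\eta$. The entries become interior and the objective becomes $(1-\eta)\Theta(\iota)$. By convexity, the cost is at most $(1-\eta)\iota$.

Apply Lemma 4 with $(C,B)\sim P_\nu^{\otimes n}$. For large $N$, all the constraints $I(W;V_u)\le m\iota$ hold. By (8), the limit of $\overline{\rm gen}$ is at least

$$
(1-\eta)\Theta(\iota)-\sqrt K\varepsilon-4\varepsilon^2\ \ge\ (1-\eta)\Theta(\iota)-A\varepsilon.
$$

Let $\eta\to0$.

For CMI, take a nearly optimal mixture in the definition of $\Gamma$. Move a little mass to a point with $\mu=\nu$, so that the mean cost is strictly below $\iota$. Since $J_p$ is continuous, we can then move every $\mu$ slightly into the interior. The algorithm draws a mixture component independently of the data, runs the construction of Lemma 4 for it, and records the component in $W$. Both $\overline{\rm gen}$ and the CMI are averages over components. Lemma 4(a, c) and (8) finish the proof as before. ∎

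### C.2 Proof of Theorem 2, and of (2) for EO

Let $h(w,C)$ be the mean of $\ell(w,\cdot)$ when the cells are $C$ and the features are drawn afresh. With $C'$ the cells of $S'$,

$$
\overline{\rm gen}=\mathbb E[h(W,C)-\ell(W,S)]+\mathbb E[h(W,C')-h(W,C)].
$$

**First term.** Given $C$, the features are independent. Apply Lemma 1 conditionally, with $g_i$ obtained by replacing $f(w,X_i)$ with $\frac12$. Then $b_i=1/(2(n_{C_i}+2))$. Cauchy–Schwarz over $C$ gives the first summand of (2).

**Second term.** For a convex 1-Lipschitz function $\psi$ and $k\ge1$, we claim that

$$
|\mathbb E\psi(M^{(k)})-\mathbb E\psi(M^{(k-1)})|\le\frac1{\sqrt k\,(k+2)}. \tag{16}
$$

For one direction, note that

$$\mathbb E[M^{(k)}|M^{(k-1)}]=M^{(k-1)}+\frac{\mu-M^{(k-1)}}{k+2}.$$

By (7), $\mathbb E|\mu-M^{(k-1)}|\le1/\sqrt k$. Jensen's inequality then bounds $\mathbb E\psi(M^{(k)})$ from below as required.

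For the other direction, let $\Sigma=\xi_1+\dots+\xi_k$. By exchangeability,

$$
0\le M^{(k)}-\mathbb E[M^{(k-1)}|\Sigma]=\frac{2\Sigma}{k(k+1)(k+2)}\le\frac1{\sqrt k\,(k+2)}.
$$

Jensen's inequality now bounds $\mathbb E\psi(M^{(k-1)})$ from below, which proves (16).

Apply Lemma 1 to $h$, with $g_i$ the same function for the sample with point $i$ deleted. Given the cells, the $M_c$ are independent, and $\Phi$ is convex and 1-Lipschitz in each. So (16) permits $b_i=1/(\sqrt{n_c}\,(n_c+2))$ with $c=C_i$. Then $\sum_ib_i^2\le\sum_c(n_c+2)^{-2}$, which gives the second summand.

**The rest of (2).** The second inequality follows from Cauchy–Schwarz and the chain rule. The third follows from (6) and

$$\frac{k+4}{(k+2)^2}\le\frac1{k+1}+\frac1{(k+1)(k+2)}.$$

Nothing so far is specific to DP.

**Comparison with (1).** Put $s=\frac1{n_0+2}+\frac1{n_1+2}$. Then $\kappa=\frac n{n+4}s+2s^2$ and $s\ge\frac4{n+4}$. Hence $\kappa\le(\frac14+\frac2n)\,ns^2$.

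**Proof of (3).** By passing to subsequences, it suffices to treat budgets $\iota_n$ that are bounded away from zero or tend to zero. Theorem 1(b) settles the first case. In the second, (2) and Lemma 2(c) give the upper bound.

For the lower bound, fix $\eta\in(0,\frac12)$. Put $\nu=(\frac12+\eta,\frac12-\eta)$ and $\mu=(\nu_0+\delta p_1,\nu_1-\delta p_0)$. As $\delta\to0$,

$${\rm kl}_p(\nu,\mu)\sim\frac{2\delta^2p_0p_1}{1-4\eta^2}.$$

Choose $\delta$ so that this cost is $(1-\eta)\iota_n$. Then $\delta\sim\sqrt{(1-\eta)(1-4\eta^2)}\,\Psi(\iota_n)$.

By Lemma 4, $G_n(\iota_n)\ge\mathbb E|H'|-\mathbb E|H|$, where $H$ and $H'$ denote $M_0-M_1$ under $P_\nu^{\otimes n}$ and $P_\mu^{\otimes n}$. Couple these laws by keeping the cells and changing bits independently:

- each zero in group $0$ becomes one with probability $\delta p_1/(1-\nu_0)$;
- each one in group $1$ becomes zero with probability $\delta p_0/\nu_1$.

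Given the original cells and bits, $H'-H$ has mean $\delta\,\Xi_n$, where

$$
\Xi_n=\frac{p_1\,\#\{\text{zeros in group }0\}}{(1-\nu_0)(n_0+2)}+\frac{p_0\,\#\{\text{ones in group }1\}}{\nu_1(n_1+2)}.
$$

The pair $(H,\Xi_n)$ is bounded, does not depend on $\delta$, and tends to $(2\eta,1)$ in probability. Since $|H'|-|H|\ge{\rm sgn}(H)(H'-H)$,

$$G_n(\iota_n)\ge\delta\,\mathbb E[{\rm sgn}(H)\,\Xi_n]=(1-o(1))\,\delta.$$

Let $\eta\to0$. ∎

### C.3 Proof of the estimate on $\Gamma$ in Theorem 3

Let $\phi(t,b)=(-1)^t(b-\frac12)/p_t$. Its mean is $x=\mu_0-\mu_1$ under $P_\mu$ and $y=\nu_0-\nu_1$ under $P_\nu$. Its second moment is $1/(4p_0p_1)$ under both.

Let $\Pi$ be the average of $P_\nu\otimes P_\mu$ and $P_\mu\otimes P_\nu$, and write their densities with respect to $\Pi$ as $1+\theta$ and $1-\theta$. Then

$$J_p=\mathbb E_\Pi\,{\rm kl}\big(\tfrac{1+\theta}2\big\|\tfrac12\big)\ge\tfrac12\mathbb E_\Pi\theta^2.$$

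The function $h(z,z')=\phi(z')-\phi(z)$ is antisymmetric. Hence $x-y=\mathbb E_\Pi[\theta h]$ and $\mathbb E_\Pi h^2=\frac1{2p_0p_1}-2xy$. By Cauchy–Schwarz and $J_p\le\log2<1$,

$$
(|x|-|y|)^2=(x-y)^2-4(-xy)_+\le\frac{J_p}{p_0p_1}-4J_p\,xy-4(-xy)_+\le\frac{J_p}{p_0p_1}.
$$

Jensen's inequality gives $\Gamma(\iota)\le\sqrt{\iota/(p_0p_1)}$.

For sharpness, take $\nu=(\frac12,\frac12)$ and $\mu=(\frac12+\delta p_1,\frac12-\delta p_0)$, so that the gap is $\delta$. Then $dP_\mu/dP_\nu=1+4\delta p_0p_1\phi$ and $\theta=2\delta p_0p_1h+O(\delta^2)$. Therefore $J_p\sim\frac12\mathbb E_\Pi\theta^2\sim\delta^2p_0p_1$. ∎

### C.4 Proof of Theorem 4 and Theorem 1(c)

**Proof of (4).** Fix $\tilde Z$, and let $g(F,R)$ be the test loss minus the training loss. Complementing $R$ reverses its sign, so $\mathbb Eg(F,R')=0$ for an independent copy $R'$.

Replacing, adding or removing one point of group $t$ changes $M_t$ by at most $1/(n_t+2)$. For adding and removing, this follows from $M^{(k)}-M^{(k-1)}=(\xi_k-M^{(k-1)})/(k+2)$. Hence flipping $R_i$ changes $g$ by at most $\beta_i$. Apply Lemma 1 with $g_i$ the average of the two values and $b_i=\beta_i/2$, then average over $\tilde Z$.

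**Linearization.** We have

$$\frac1n\sum_i\varphi(W,V_i)=\sum_t(-1)^t\frac{n_t}{np_t}\Big(\bar M_t-\frac12\Big).$$

By (9), on either $S$ or $S'$,

$$
\mathbb E\Big|M_0-M_1-\frac1n\sum_i\varphi(W,V_i)\Big|\le\frac\varepsilon2+2\varepsilon^2. \tag{17}
$$

As before, we may assume $\varepsilon\le\frac14$.

**Proof of (5).** The loss equals $\sigma(M_0-M_1)$ on $S'$ and is at least $\sigma(M_0-M_1)$ on $S$. By (17),

$$
\overline{\rm gen}\le\frac1n\sum_i\mathbb E[(-1)^{R_i}\Delta_i]+\varepsilon+4\varepsilon^2.
$$

Let $\theta_i=\mathbb E[(-1)^{R_i}|\Delta_i]$. Pinsker's inequality gives $\mathbb E\theta_i^2\le2I(\Delta_i;R_i)$. Since $|\varphi|\le1/(2p_t)$ and the two points of $\tilde Z_i$ are independent, $\mathbb E\Delta_i^2\le2+1/(2p_0p_1)$. Apply Cauchy–Schwarz to $\mathbb E[\theta_i\Delta_i]$.

**Proof of Theorem 1(c).** Let $\tau(w)$ be the sign of the population gap $\mu_0(w)-\mu_1(w)$, and put $g=\tau\varphi$. By (8) and (17),

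$$
\overline{\rm gen}\le\frac1n\sum_i\mathbb E[g(W,V_i')-g(W,V_i)]+1.21\varepsilon+4\varepsilon^2.
$$

Apply Lemma 1 to each term, with one variable, $g_1=0$ and $b_1=1/(2p_t)$. Here $\mathbb Eb_1^2=1/(4p_0p_1)$. ∎

## D. Proofs of the Results in Sections 6 and 7

### D.1 Proof of Proposition 1

(a) Take $p_0=p_1=\frac12$, $X_i=T_i$, $f(w,x)=wx$ and $W=\mathbf 1\{n_1\text{ is even}\}$. Then $W$ is independent of any $n-1$ samples, and $\ell(w,S)=w\,(1-\frac2{n_1+2})$. Hence

$$
\overline{\rm gen}=\mathbb E\frac{(-1)^{n_1}}{n_1+2}=\int_0^1x\Big(\frac{1-x}2\Big)^ndx>0.
$$

(b) Apply Lemma 4 with $\mu=(\frac12,\frac12)$. Independently for each group $t$, draw its bits without replacement from an urn of $N_t=2\lceil n_t/2\rceil$ balls, half of them ones.

Then $|M_t-\frac12|\le\frac3{2(n_t+2)}$, so the mean training loss is $O(1/n)$. On the test set, $(M_0-M_1)/(\varepsilon/2)$ is asymptotically standard normal. By Fatou's lemma, the mean test loss is at least $(1-o(1))\,\varepsilon/\sqrt{2\pi}$.

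By convexity, the divergence in Lemma 4(b) is at most $\mathbb E\,D(P_{B_u|C}\|{\rm Unif})$. Code the balls as $\pm1$. After $j$ draws with sum $s_j$, the next draw has mean $-s_j/(N_t-j)$, and $\mathbb Es_j^2\le j$. Since ${\rm kl}(\frac{1+x}2\|\frac12)\le x^2$, the chain rule shows that group $t$ contributes at most $m^2/(N_t-m)^2$ when $N_t>m$.

This is $O(m^2/n^2)$ when $n_t\ge np_t/2$ for both groups. The complementary event has probability $e^{-\Omega(n)}$, and on it the divergence is at most $m\log2$. Taking the table wide enough proves (b).

(c) At $m=n$, both claimed bounds have the form

$$\mathbb E_{\tilde Z}\sqrt{\tfrac n2\,\mathbb E_R[(\gamma_0+\gamma_1)^2]\ I_{\tilde Z}},$$

where $I_{\tilde Z}$ is an information term. By (6), the coefficient of $I_{\tilde Z}$ has mean $O(1/n)$.

In their Theorem 5, the information is about one bit, so it is at most $\log2$. In their Theorem 4, it is carried by two loss values. For binary predictions each loss takes at most $(n+1)^3$ values, so the information is at most $6\log(n+1)$. Both bounds therefore tend to zero, uniformly over algorithms with binary predictions.

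However, Lemma 4 and (8) with $\mu=(\frac34,\frac14)$ and $\nu=(\frac12,\frac12)$ give $\overline{\rm gen}\to\frac12$. Exchanging $\mu$ and $\nu$ gives $\overline{\rm gen}\to-\frac12$. ∎

### D.2 Proof of Theorem 6

For each $w$, choose groups $t\ne t'$ and a set of classes $E$ that attain $\ell_P^{\rm TV}(w)$. These choices depend on $w$ alone. So (12)–(15) apply to the scalar predictor $f(w,x)(E(w))$, with the groups as cells.

For this predictor, $\ell_P^{\rm TV}(W)=|\mu_t-\mu_{t'}|$. By (13),

$$
\mathbb E[\ell_E^{\rm TV}(W,S)|W]\ge\big|\mathbb E[\bar M_t-\bar M_{t'}|W]\big|\ge|\nu_t-\nu_{t'}|-2\,\mathbb E[\max_cd_c|W].
$$

By Lemma 2(a, b),

$$|\mu_t-\mu_{t'}|-|\nu_t-\nu_{t'}|\le\Psi_{p_{(1)},p_{(2)}}({\rm kl}_p(\nu,\mu)).$$

Now (15) and the first inequality of (14) bound the expected gap by $\Psi_{p_{(1)},p_{(2)}}(\bar\iota)+3\,\mathbb E\max_cd_c$.

Put $v=1/(np_{(1)})$. By Bernstein's inequality, each of the $2K$ variables $\pm(1-n_c/(np_c))$ has log-moment generating function at most $\frac{vs^2}{2(1-vs/3)}$ for $0<s<3/v$. The expected maximum of $k$ such variables is at most $\sqrt{2v\log k}+\frac v3\log k$ (Boucheron et al., 2013, Corollary 2.6). Hence $\mathbb E\max_cd_c\le\sqrt{2\lambda}+\lambda/3$, which proves the upper bound.

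For the converse, the case $\iota=0$ follows from a constant predictor. For $\iota>0$, use two classes. Take a maximizer from Lemma 2(a) for the two rarest groups, with common training mean $s$. Set $\mu_c=\nu_c=s$ in all other groups, at no cost. Contract all entries toward $\frac12$ by a factor $1-\eta$, and use the tables of Lemma 4.

For wide tables, $I(W;V)\le n\iota$ and the row means approach $\mu$. The population disparity therefore has a limit of at least $(1-\eta)\Psi_{p_{(1)},p_{(2)}}(\iota)$. All groups have the same training mean, so the expected empirical disparity tends to zero as $n\to\infty$. Let $\eta\to0$. ∎
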